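\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hf}{\widehat F}
\newcommand{\hN}{\widehat N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Rc}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Generalization and Stability of Interpolating Neural Networks\\ at Nearly Quadratic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the width that a shallow classifier with smooth activation needs for gradient descent to interpolate and generalize. If weights with small loss lie within distance $g$ of initialization, a theorem of Taheri and Thrampoulidis gives training loss $O(g^2/T)$ and test loss $O(g^2/T+g^2/n)$ after $T$ steps on $n$ samples, provided there are $m=\Omega(g^4)$ neurons. For data with neural-tangent margin $\gamma$ and $T\approx n$, their condition is $m=\Omega(\log^4(n)/\gamma^4)$. We obtain these rates for the same network and algorithm with $m=\Omega((\log^3(n)/\gamma^2)^{1+\eps})$, for every fixed $\eps>0$, and we prove that the exponent $2$ of $1/\gamma$ is optimal. In the general realizable setting, $\Omega((g^2\log n)^{1+\eps})$ neurons suffice if every neuron of the target weights is near its initial value. Without this proviso the fourth power is necessary. Our results are for analytic activations and Gaussian initialization, with variance $1$ for the sine, a small constant for GELU, and of order $1/\log m$ for Softplus and $\tanh$. The proof bounds the curvature accumulated by each neuron in terms of the length of the optimization path, by comparing with a network trained without that neuron.
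\end{abstract}

\section{Introduction}
Gradient descent (GD) on the logistic loss often fits the training data exactly and still predicts well. The neural tangent kernel (NTK) \cite{jacot} gives one setting in which this can be proved. When the tangent features separate the data with margin $\gamma$, a width polylogarithmic in the sample size $n$ is enough \cite{jt,chen}. The size of the network is then governed by the power of $1/\gamma$ in the width condition, since $1/\gamma$ typically grows polynomially with the input dimension.

For smooth activations, the best condition we know of is due to Taheri and Thrampoulidis \cite{tt}. They assume that some weights within distance $g$ of initialization have training loss $1/T$. They prove that $m=\Omega(g^4)$ neurons give expected test loss $O(g^2/T+g^2/n)$ after $T$ steps. Under NTK separability $g\approx\log(T)/\gamma$, so the width is quartic in $1/\gamma$. The fourth power has a simple origin. The Hessian of the network has norm of order $1/\sqrt m$, so $g^4$ is the width at which the network stays within a constant of its linearization on a ball of radius $g$.

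In this paper, we lower the exponent from $4$ to $2+\eps$ and show that it cannot go below $2$. The network, the algorithm and the NTK-separability assumption are those of \cite{tt}. We add two requirements. The activation must be analytic, as all the examples in \cite{tt} are. The initialization must be Gaussian with a suitable variance, which for Softplus and $\tanh$ is a logarithmic factor below the standard one. We do not settle the case of unit variance for Softplus, $\tanh$ or GELU. For realizability by the network itself, we also ask that no single target neuron be far from its initial value, and we prove that such a condition is needed.

At these widths the worst-case bound $g^2/\sqrt m$ on the linearization error is polynomially large. We therefore work with the weighted average over samples that drives GD. When the samples cancel in the gradient of a typical neuron, they also cancel in its Hessian. The main task is to extend this from typical neurons to all neurons, even though the weights in the average depend on the whole initialization.

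\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or Hilbert norm of a vector and the operator norm of a matrix, and $\|\cdot\|_1$ is the $\ell_1$ norm. For a random vector, $\|X\|_{L^k}=(\E\|X\|^k)^{1/k}$. Throughout, $\Lambda:=\log(enT)$. The letter $C$ denotes a constant that may change from line to line. It depends only on $\eps$ and on the parameters $L,\alpha$ of the activation.

\section{Problem Setup}\label{sec:setup}
The model has an even number $m$ of hidden neurons:
\[
\Phi(w,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\ip{w_j}{x}),\qquad w=(w_1,\dots,w_m)\in\R^{md}.
\]
The signs $a_j\in\{\pm1\}$ are fixed and sum to zero. For i.i.d.\ samples $(x_i,y_i)\sim\mathcal D$, $i\in[n]$, the training and test losses are
\[
\hf(w)=\frac1n\sum_{i=1}^n f(y_i\Phi(w,x_i)),\qquad F(w)=\E_{(x,y)\sim\mathcal D}\,f(y\Phi(w,x)).
\]

\begin{ass}[Bounded features]\label{ass:data}
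Almost surely, $\|x\|\le1$ and $y\in\{\pm1\}$.
\end{ass}

\begin{ass}[Analytic activation]\label{ass:act}
There are $L\ge1$ and $\alpha\in[0,1]$ such that $\sup_u|\sigma^{(l)}(u)|\le L^l(l!)^\alpha$ for all $l\ge1$.
\end{ass}

Softplus and $\tanh$ satisfy this with $\alpha=1$ by Cauchy's estimates, because their derivatives are bounded and holomorphic on a strip. GELU satisfies it with $\alpha=1/2$. Indeed, its second derivative is $\varphi-\varphi''$ for the Gaussian density $\varphi$, and $|\varphi^{(l)}|\le\sqrt{l!}$ by Fourier inversion. The sine has $\alpha=0$.

\begin{ass}[Self-bounded loss]\label{ass:loss}
The loss $f\in C^2(\R)$ satisfies $f(0)\le1$ and $0\le f''\le -f'\le\min\{1,f\}$.
\end{ass}

The main example is the logistic loss $f(u)=\log(1+e^{-u})$.

\begin{ass}[Gaussian initialization]\label{ass:init}
The initial neurons $z_j:=w_{0,j}$ are i.i.d.\ $\mathcal N(0,s^2I_d)$ and independent of the data, with
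\[
0<s\le\min\{1,\;c_0(\log m)^{1/2-\alpha}\}.
\]
\end{ass}

The constant $c_0\in(0,1]$ is supplied by the theorems below. With the largest allowed choice of $s$, we have $1/s^2=O(\log m)$ for every activation in Assumption \ref{ass:act}.

\section{Main Results}
We analyze the iterates $w_{t+1}=w_t-\eta\nabla\hf(w_t)$ with a constant step size $0<\eta\le1/(8L^2)$, up to a horizon $T\ge1$.

\subsection{Key properties}
For a vector $p$ of sample weights, put
\[
\Psi_p(w)=\sum_i p_iy_i\Phi(w,x_i),\qquad G_p(z)=\sum_i p_iy_i\,\sigma'(\ip z{x_i})\,x_i .
\]
The $j$th block of $\nabla\Psi_p(w)$ is $a_jG_p(w_j)/\sqrt m$. The Hessian of $\Psi_p$ is block diagonal, with blocks $a_j\nabla G_p(w_j)/\sqrt m$. In this notation, GD is
\begin{equation}\label{eq:gd}
w_{t+1}=w_t+\eta\nabla\Psi_{p_t}(w_t),\qquad p_{t,i}:=-\tfrac1n f'(y_i\Phi(w_t,x_i)),
\end{equation}
and $\|p_t\|_1\le\min\{1,\hf(w_t)\}$. With $Z\sim\mathcal N(0,s^2I_d)$, the norms of the initial gradient at infinite and finite width are
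\[
N(p)=\|G_p(Z)\|_{L^2},\qquad \hN(p)=\Big(\frac1m\sum_j\|G_p(z_j)\|^2\Big)^{1/2}.
\]
To control $G_p$ near a point, we collect its derivatives in the Hilbert direct sum of the tensor powers of $\R^d$:
\[
J_i(z)=\Big(\frac{(2s)^l}{l!}\,y_i\,\sigma^{(l+1)}(\ip z{x_i})\,x_i^{\otimes(l+1)}\Big)_{l\ge0},\qquad H_p(z)=2\Big\|\sum_ip_iJ_i(z)\Big\|.
\]
Note that $H_p(z)$ is a seminorm in $p$.

\begin{lemma}[The gradient bounds the curvature]\label{lem:key}
Fix $\nu\in(0,1)$ and $k\ge2$. There are $c_0,m_0$, depending only on $\nu,k,L,\alpha$, such that the following hold under Assumptions \ref{ass:data}, \ref{ass:act} and \ref{ass:init}, for $m\ge m_0$, any fixed data and any $p$.
\begin{enumerate}
\item For every $z$, $H_p(z)\le C\|p\|_1$. On the ball of radius $s$ about $z$, $\|G_p\|\le H_p(z)$ and $\|\nabla G_p\|\le H_p(z)/s$.
\item $\|H_p(Z)\|_{L^k}\le m^{\nu/2}\big(N(p)+\|p\|_1/m\big)$.
\end{enumerate}
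\end{lemma}

The self-bounded weak convexity of \cite{tt} bounds the negative curvature by a multiple of $\hf(w_t)/\sqrt m$, which sums to order $g^2/\sqrt m$ along GD. Lemma \ref{lem:key} suggests that the gradient norm can replace the loss. The sum would then be about $g/\sqrt m$. Section \ref{sec:sketch} explains what is needed to justify this.

\subsection{Training loss}
Let $\hf_{\rm lin}$ be the training loss of the linearized model $\Phi(w_0,x)+\ip{\nabla\Phi(w_0,x)}{w-w_0}$.

\begin{defn}[Realizability]\label{def:real}
For a number $g\ge1$, let $\Rc_g$ be the event that $\eta\hf(w_0)\le g^2$ and some $\bar w$ with $\|\bar w-w_0\|\le g$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $\eta T\hf(\bar w)\le g^2$ and $\max_j\|\bar w_j-z_j\|\le s$;
\item[(b)] $\eta T\hf_{\rm lin}(\bar w)\le g^2$.
\end{enumerate}
\end{defn}

The point $\bar w$ may depend arbitrarily on the sample and on $w_0$. Case (a) is the hypothesis of the general theorems of \cite{tt}, with an added bound on each neuron. At the widths below, the root-mean-square displacement $g/\sqrt m$ of a neuron is polynomially smaller than $s$. Case (b) has no per-neuron condition and will cover NTK-separable data.

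\begin{theorem}[Training loss]\label{thm:train}
For every $\eps>0$ there are $c_0,m_0$, depending only on $\eps,L,\alpha$, with the following property. Let Assumptions \ref{ass:data}--\ref{ass:init} hold, let $g\ge1$, and suppose that
\begin{equation}\label{eq:width}
m\ge\max\Big\{m_0,\ \Big(\frac{g^2\Lambda}{s^2}\Big)^{1+\eps}\Big\}.
\end{equation}
Then there is an event $\Gc$, determined by the sample and $w_0$, such that $\Pr(\Rc_g\setminus\Gc)\le1/m$ and, on $\Gc$,
\[
\hf(w_T)\le\frac{2g^2}{\eta T},\qquad \max_{t\le T}\|w_t-w_0\|\le3g,\qquad \max_{t\le T}\max_{j\in[m]}\|w_{t,j}-z_j\|\le s .
\]
\end{theorem}

The first two bounds agree up to constants with those that \cite{tt} prove for $m=\Omega(g^4)$. For the largest allowed $s$, the factor $1/s^2$ in \eqref{eq:width} can be absorbed by slightly increasing $\eps$. Nothing depends on the input dimension. We have not optimized the constants, and our $c_0$ decreases faster than exponentially in $1/\eps$.

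\subsection{Generalization}
\begin{theorem}[Test loss]\label{thm:test}
Under the hypotheses of Theorem \ref{thm:train}, and for the same event $\Gc$,
\[
\E\big[F(w_T)\,\mathbf 1_\Gc\big]\le\frac{4g^2}{\eta T}+C\,\frac{g^2+\sqrt{\log n}}{n},
\]
where the expectation is over the sample and the initialization.
\end{theorem}

The term $\sqrt{\log n}$ comes from the output at initialization, and it is dominated by $g^2$ in the applications below. Unlike the bound of \cite{tt}, this one averages over $w_0$ and is restricted to $\Gc$. On the other hand, it does not need realizability to hold almost surely.

\section{On NTK-Separable Data}\label{sec:ntk}
In this section $f$ is the logistic loss. As in \cite{nitanda,chen,tt}, we call the sample \emph{NTK-separable with margin $\gamma\in(0,1]$} if some unit vector $w^\star\in\R^{md}$ satisfies
\begin{equation}\label{eq:ntk}
y_i\ip{\nabla\Phi(w_0,x_i)}{w^\star}\ge\gamma\qquad\text{for all }i\in[n].
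\end{equation}

\begin{corollary}[Rates under NTK separability]\label{cor:ntk}
Let $\eps,c_0,m_0$ be as in Theorem \ref{thm:train}, and let Assumptions \ref{ass:data}--\ref{ass:init} hold. Suppose that \eqref{eq:ntk} holds with probability at least $1-\delta$, and that
\[
m\ge\max\Big\{m_0,\ \Big(\frac{9L^2\Lambda^3}{s^2\gamma^2}\Big)^{1+\eps}\Big\}.
\]
Then there is an event $\Gc$ of probability at least $1-\delta-1/m-1/n$ such that
\[
\hf(w_T)\le\frac{18L^2\Lambda^2}{\gamma^2\eta T}\ \text{ on }\Gc,\qquad
\E[F(w_T)\mathbf 1_\Gc]\le\frac{C\Lambda^2}{\gamma^2}\Big(\frac1{\eta T}+\frac1n\Big).
\]
\end{corollary}

For $T=n$ and a constant step size, the test loss is $O(\log^2(n)/(\gamma^2n))$, as in \cite{tt}. The required width falls from $\log^4(n)/\gamma^4$ to $(\log^3(n)/\gamma^2)^{1+\eps}$ for any fixed $\eps$. The next result shows that neither the exponent $2$ nor the per-neuron condition is an artifact of the proof.

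\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold for all sufficiently large even $m$.
\begin{enumerate}
\item[(i)] Let $\sigma=\tanh$, fix $\rho\in(0,1)$, and let $1/\log m\le s\le1/\sqrt{\log m}$. There is a distribution such that, with probability at least $1-1/m$ over $w_0$, every sample satisfies \eqref{eq:ntk} with $\gamma=m^{-1/2}$, and yet $F(w)\ge\exp(-m^\rho)$ for every $w\in\R^{md}$.
\item[(ii)] Let $\sigma=\sin$, $s=1$, $\eta=1/8$ and $n=T=\lceil m^{3/4}\rceil$. There are a distribution and a number $g=O(m^{1/4}\log^{3/2}m)$ such that, with probability $1-o(1)$, we have $\eta\hf(w_0)\le g^2$, some $\bar w$ satisfies $\|\bar w-w_0\|\le g$ and $\hf(\bar w)\le1/T$, and yet $F(w_T)\ge\log2-o(1)$.
\end{enumerate}
\end{theorem}

Part (i) rules out every width condition $m\ge C\gamma^{-a}(\Lambda/s)^b$ with $a<2$, whatever the training algorithm. To see this, choose $\rho$ with $\rho b<1-a/2$ and take $n=T=\lceil\exp(2m^\rho)\rceil$. The condition then holds for large $m$, while the test-loss bound of Corollary \ref{cor:ntk} is $o(\exp(-m^\rho))$. Since the corollary is the case $g=3L\Lambda/\gamma$ of our theorems, the exponent of $g$ in \eqref{eq:width} is optimal too. In part (ii), $g^2/T+g^2/n\to0$ and $m=\Omega(g^4/\log^6 g)$. So without the per-neuron condition in Definition \ref{def:real}(a), no exponent below $4$ is possible.

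\subsection*{Example: Noisy XOR data}
The margin in \eqref{eq:ntk} is measured at the initialization that is used, and lowering $s$ may lower it. For the noisy XOR distribution studied in \cite{jt,tt}, the loss is only logarithmic. Here $x=u/\sqrt{d-1}$ and $y=u_1^2-u_2^2$, where $u$ is uniform on $\{(\pm1,0),(0,\pm1)\}\times\{\pm1\}^{d-2}$.

\begin{proposition}[Margin]\label{prop:xor}
Let $\sigma$ be Softplus, $s\le1$ and $m\ge Cd\log(nm)/s^2$. With probability at least $1-2/m$, a noisy XOR sample satisfies \eqref{eq:ntk} with $\gamma=s/(Cd)$.
\end{proposition}

With $s=c_0/\sqrt{\log m}$ and $T=n$, Corollary \ref{cor:ntk} gives test loss $\tilde O(d^2/n)$ using $O((d^2\log^3n)^{1+2\eps})$ neurons. At a margin of order $1/d$, the condition of \cite{tt} asks for $\Omega(d^4)$ neurons.

\section{Proof Sketches}\label{sec:sketch}
\subsection{Training loss}
Let $\kappa_j(p)=H_p(z_j)/(s\sqrt m)$. The sum $\eta\sum_t\kappa_j(p_t)$ bounds both the curvature that neuron $j$ accumulates and its displacement in units of $s$. If all these sums are small, the regret argument for convex problems gives a cumulative loss $O(g^2)$. The GD path then has length $O(g\sqrt\Lambda)$.

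If $p_t$ were independent of $z_j$, Lemma \ref{lem:key} would bound the sum by the path length times $m^{O(\nu)}/(s\sqrt m)$, which closes the loop. To obtain independence we train a second network without neuron $j$. This changes the outputs by about $1/\sqrt m$. We show that it changes the sample weights by about $g^2/\sqrt m$ in total. The resulting correction to the sum is about $g^2/(sm)$, which is also small at nearly quadratic width.

Comparing two runs raises a further difficulty. We control $\max_j\sum_t\kappa_j(p_t)$, whereas an argument through the expansiveness of each step needs $\sum_t\max_j\kappa_j(p_t)$. We use a maximal inequality instead. For the difference $e_t$ of two runs, it bounds $\sum_j\max_t\|e_{t,j}\|^2$ in terms of $\max_t\|e_t\|^2$ and the total difference of the sample weights.

\subsection{Test loss}
The same comparison applies to runs on two samples that differ in one point. Their distance is at most a constant times the total weight given to the exchanged points, which is $O(g^2/n)$ on average. The comparison needs both runs to lie in $\Gc$. We therefore draw $n+1$ points and compare in pairs only those leave-one-out runs that do.

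\section{Prior Works}
\noindent\textbf{Stability of GD in NN.} Algorithmic stability \cite{be,hrs,ly} gives fast rates for linear classifiers on separable data \cite{sk}. Richards and Rabbat \cite{rr} applied it to networks of polynomial width. The closest work to ours is \cite{tt}, from which we take the setting, the realizability condition and the plan of bounding stability by the cumulative loss. That approach has been extended to deep networks \cite{ttm}, Kolmogorov--Arnold networks \cite{kan} and sharpness-aware minimization \cite{sam}. The theorems of \cite{sam} keep the condition $m=\Omega(g^4)$, and those of \cite{ttm} need a power of $g$ that grows with depth. The results of \cite{tt} allow any initialization and need only two derivatives of $\sigma$, so they cover cases that ours do not.

\noindent\textbf{Width under NTK separability.} The margin condition goes back to \cite{nitanda}. For ReLU networks, width $\tilde O(\gamma^{-8})$ suffices \cite{jt,chen}, and it gives risk $\tilde O(1/(\gamma^2n))$ in the shallow case \cite{lei}. Two earlier results reach width $\tilde O(\gamma^{-2})$ for ReLU. Munteanu et al.\ \cite{mun} bound the training loss using a coupled initialization of large scale. Telgarsky \cite{tel} trains both layers by stochastic GD or gradient flow, with a margin defined through both layers. Both use the homogeneity of ReLU, which the activations studied here lack.

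\noindent\textbf{Techniques.} Comparators in the linearized model appear in \cite{jt,chen}. Leave-one-out trajectories are an established way to decouple GD from one random input \cite{ma}, and we apply the idea to neurons. Hypercontractivity has been used for random features in \cite{mmm}. Our uniform bound uses Maurey's sampling method \cite{pisier} at several scales, in the manner of work on restricted isometries \cite{rv,hr}. The kernel eigenvalue estimate in Theorem \ref{thm:lower}(i) follows the Hermite argument of \cite{os}.

\section{Conclusions}
For analytic activations and suitably scaled Gaussian initialization, GD attains the fast rates of the interpolating regime at a width nearly quadratic in the inverse margin. No smaller exponent is possible in general. It remains open to determine the exponent at unit variance for Softplus, $\tanh$ and GELU, and to replace the factor $m^{O(\eps)}$ by logarithms. A test-loss bound with logarithmic dependence on the failure probability would also be of interest.

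\appendix
\section{Training Loss Analysis}\label{app:train}
Fix $\eps>0$ and set
\[
\nu=\frac{\eps}{10(1+\eps)},\qquad k=\lceil6/\nu\rceil,\qquad M=m^\nu,\qquad\theta=M^{-3},\qquad\zeta=M\sqrt{\Lambda/m}.
\]
Take $c_0$ from Lemma \ref{lem:key}. By increasing $m_0$, we may assume that $M$ exceeds any given constant times any given power of $\log m$. Condition \eqref{eq:width} gives
\begin{equation}\label{eq:small}
\frac{g\sqrt\Lambda}{s\sqrt m}\le M^{-5},\qquad \zeta g\le M^{-4}.
\end{equation}
We have $\|\nabla\Phi\|\le L$ and $\|\nabla^2\Phi\|\le2L^2/\sqrt m$. Hence $\hf$ is $3L^2$-smooth, and
\begin{equation}\label{eq:descent}
\hf(w_{t+1})\le\hf(w_t)-\tfrac\eta2\|\nabla\hf(w_t)\|^2 .
\end{equation}

A \emph{path} is a finite sequence $q=(q_0,\dots,q_t)$ of weight vectors with $q_0=0$. Its variation is $V(q)=\sum_{\tau<t}\|q_{\tau+1}-q_\tau\|_1$. The next lemma and Lemma \ref{lem:key} concern only the initialization. Both are proved in Appendix \ref{app:static}.

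\begin{lemma}[Uniform bounds]\label{lem:unif}
Fix at most $n+1$ labelled points. With probability at least $1-(nm)^{-2}$ over $w_0$, all weight vectors $p$ and all paths $q$ on these points satisfy
\begin{align}
N(p)&\le C\hN(p)+\zeta\|p\|_1,\label{eq:U1}\\
\Big(\frac1m\sum_j\max_\tau H_{q_\tau}(z_j)^2\Big)^{1/2}&\le M\Big(\max_\tau\hN(q_\tau)+\zeta V(q)\Big).\label{eq:U2}
\end{align}
\end{lemma}

\subsection{Deterministic estimates}
In this subsection we assume \eqref{eq:U2}. The trajectory \emph{driven by} $p_0,\dots,p_{t-1}$ starts at $w_0$ and satisfies $w_{\tau+1}=w_\tau+\eta\nabla\Psi_{p_\tau}(w_\tau)$. Its \emph{budget} is
\[
\max_{j\in[m]}\ \eta\sum_{\tau<t}\kappa_j(p_\tau),\qquad\text{where }\kappa_j(p)=\frac{H_p(z_j)}{s\sqrt m}\le\frac{C\|p\|_1}{s\sqrt m}.
\]
Consider the convex set $\mathcal W=\{w:\max_j\|w_j-z_j\|\le s\}$. By Lemma \ref{lem:key}, on $\mathcal W$ the $j$th blocks of $\nabla\Psi_p$ and $\nabla^2\Psi_p$ have norms at most $s\kappa_j(p)$ and $\kappa_j(p)$. By induction, a trajectory with budget $K\le1$ stays in $\mathcal W$, and each of its neurons travels a total distance of at most $Ks$.

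For two trajectories $w,w'$ driven by $p,p'$ for $t$ steps, write
\[
e_\tau=w_\tau-w'_\tau,\qquad E=\max_{\tau\le t}\|e_\tau\|,\qquad V=\eta\sum_{\tau<t}\|p_\tau-p'_\tau\|_1 .
\]

\begin{lemma}[Maximal inequality]\label{lem:max}
If both budgets are at most $3\theta$, then
\[
\sum_j\max_{\tau\le t}\|e_{\tau,j}\|^2\le16M^2(E+\zeta V)^2 .
\]
\end{lemma}
\begin{proof}
Let $q_\tau=\eta\sum_{l<\tau}(p_l-p'_l)$, so that $V(q)=V$. Put $h_j=\max_\tau H_{q_\tau}(z_j)/\sqrt m$ and $E_j=\max_\tau\|e_{\tau,j}\|$. The updates give
\[
a_j\sqrt m\,e_{\tau,j}=\sum_{l<\tau}G_{q_{l+1}-q_l}(w_{l,j})+\eta\sum_{l<\tau}\big[G_{p'_l}(w_{l,j})-G_{p'_l}(w'_{l,j})\big].
\]
The second term has norm at most $3\theta\sqrt mE_j$. Summation by parts turns the first into
\[
G_{q_\tau}(z_j)+\sum_{l=1}^{\tau-1}\big[G_{q_\tau-q_l}(w_{l,j})-G_{q_\tau-q_l}(w_{l-1,j})\big].
\]
Each $G_{q_\tau-q_l}$ is $(2\sqrt mh_j/s)$-Lipschitz on the ball of radius $s$ about $z_j$, and neuron $j$ travels at most $3\theta s$. Therefore
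\[
\big\|e_{\tau,j}-a_jG_{q_\tau}(z_j)/\sqrt m\big\|\le6\theta h_j+3\theta E_j .
\]
As $\|G_{q_\tau}(z_j)\|\le\sqrt mh_j$ and $\theta$ is small, this gives $E_j\le2h_j$. The right side is then at most $12\theta h_j$, so $\hN(q_\tau)\le E+12\theta\|h\|$, where $h=(h_j)_j$. By \eqref{eq:U2}, $\|h\|\le M(E+12\theta\|h\|+\zeta V)$. Since $12\theta M\le1/2$, we get $\|h\|\le2M(E+\zeta V)$, and the claim follows.
\end{proof}

\begin{lemma}[Regret]\label{lem:regret}
Suppose that $\Rc_g$ holds and that the first $t\le T$ steps of GD have budget at most $2\theta$. Then for all $\tau\le t$,
\begin{equation}\label{eq:regret}
\|w_\tau-\bar w\|^2+2\eta\sum_{l=1}^\tau\hf(w_l)\le4g^2 .
\end{equation}
Consequently $\|w_\tau-w_0\|\le3g$, $\ \eta\sum_{l=0}^t\hf(w_l)\le3g^2$ and $\eta\sum_{l<t}\|\nabla\hf(w_l)\|\le g\sqrt{6\Lambda}$.
\end{lemma}
\begin{proof}
Let $u_l=w_l-w_0$, $\bar u=\bar w-w_0$ and $\Psi=\Psi_{p_l}$. Let $\bar F$ be $\hf(\bar w)$ in case (a) and $\hf_{\rm lin}(\bar w)$ in case (b). By convexity of $f$, the difference $\hf(w_l)-\bar F$ is at most $\Psi(\bar w)-\Psi(w_l)$ in case (a), and at most $\Psi(w_0)+\ip{\nabla\Psi(w_0)}{\bar u}-\Psi(w_l)$ in case (b).

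Expand around $w_l$, one neuron at a time, inside $\mathcal W$. The error for neuron $j$ is at most $\frac12\kappa_j(p_l)\|u_{l,j}-\bar u_j\|^2$ in case (a), and at most $\kappa_j(p_l)(\frac12\|u_{l,j}\|^2+\|u_{l,j}\|\|\bar u_j\|)$ in case (b). In both cases,
\[
\hf(w_l)-\bar F\le\ip{\nabla\hf(w_l)}{w_l-\bar w}+\sum_j\kappa_j(p_l)\big(\|u_{l,j}\|^2+\|\bar u_j\|^2\big).
\]
Expanding $\|w_{l+1}-\bar w\|^2$ and using \eqref{eq:descent}, we obtain
\[
\|w_{l+1}-\bar w\|^2+2\eta\hf(w_{l+1})\le\|w_l-\bar w\|^2+2\eta\bar F+2\eta\sum_j\kappa_j(p_l)\big(\|u_{l,j}\|^2+\|\bar u_j\|^2\big).
\]
After summing over $l<\tau$, the left side of \eqref{eq:regret} is at most
\[
3g^2+4\theta\Big(g^2+\sum_j\max_{l<\tau}\|u_{l,j}\|^2\Big).
\]
We now induct on $\tau$, the case $\tau=0$ being clear. If \eqref{eq:regret} holds before time $\tau$, then $\|u_l\|\le3g$ for $l<\tau$, and $\eta\sum_{l<\tau}\|p_l\|_1\le\eta\hf(w_0)+2g^2\le3g^2$. Apply Lemma \ref{lem:max} to the first $\tau-1$ steps with $p'=0$. It bounds the sum over $j$ by $16M^2(3g+3\zeta g^2)^2\le CM^2g^2$. Since $\theta M^2=1/M$, this proves \eqref{eq:regret}.

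The first two consequences are immediate. For the third, \eqref{eq:descent} gives
\[
\sum_{l<t}(l+1)\eta^2\|\nabla\hf(w_l)\|^2\le2\eta\sum_{l<t}(l+1)\big(\hf(w_l)-\hf(w_{l+1})\big)\le2\eta\sum_{l<t}\hf(w_l)\le6g^2 .
\]
Apply the Cauchy--Schwarz inequality with $\sum_{l<t}1/(l+1)\le\Lambda$.
\end{proof}

The next lemma handles both the removal of a neuron and the replacement of a sample.

\begin{lemma}[Comparison of two runs]\label{lem:compare}
Let $w,w'$ be driven for $t$ steps by nonnegative weights, with both budgets at most $3\theta$. Assume that $\|p_\tau\|_1,\|p'_\tau\|_1\le1$ and $\eta\sum_{\tau<t}(\|p_\tau\|_1+\|p'_\tau\|_1)\le8g^2$. Suppose that for all $i$ in a set $I$,
\[
p_{\tau,i}=-\tfrac1nf'\big(y_i\Phi(w_\tau,x_i)\big),\qquad p'_{\tau,i}=-\tfrac1nf'\big(y_i\Phi(w'_\tau,x_i)+b_{\tau,i}\big),\qquad|b_{\tau,i}|\le\beta .
\]
Put $A=\eta\sum_{\tau<t}\sum_{i\notin I}|p_{\tau,i}-p'_{\tau,i}|$. Then $E+V/g\le C(\beta g+A)$.
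\end{lemma}
\begin{proof}
Fix $\tau$. Let $\Delta_i=p_{\tau,i}-p'_{\tau,i}$ and $v_i=y_i\int_0^1\nabla\Phi(w'_\tau+\lambda e_\tau,x_i)\,d\lambda$. Then $\|v_i\|\le L$ and $\ip{v_i}{e_\tau}=y_i\Phi(w_\tau,x_i)-y_i\Phi(w'_\tau,x_i)$. Compare $\nabla\Psi_{p_\tau}(w_\tau)$ and $\nabla\Psi_{p'_\tau}(w'_\tau)$ with the averages of these gradients over the segment $[w'_\tau,w_\tau]\subset\mathcal W$. This gives
\[
e_{\tau+1}=e_\tau+\eta\sum_i\Delta_iv_i+r_\tau,\qquad\|r_{\tau,j}\|\le\chi_{\tau,j}\|e_{\tau,j}\|,\qquad\chi_{\tau,j}:=\tfrac\eta2\big(\kappa_j(p_\tau)+\kappa_j(p'_\tau)\big).
\]
Since $\sum_\tau\chi_{\tau,j}\le3\theta\le1$,
\begin{equation}\label{eq:energy}
\|e_{\tau+1}\|^2\le\|e_\tau\|^2+2\eta\sum_i\Delta_i\ip{v_i}{e_\tau}+2\eta^2L^2\|\Delta\|_1^2+4\sum_j\chi_{\tau,j}\|e_{\tau,j}\|^2 .
\end{equation}
Write $d_\tau=\sum_{i\in I}|\Delta_i|$, $d'_\tau=\sum_{i\notin I}|\Delta_i|$ and $P_\tau=\|p_\tau\|_1+\|p'_\tau\|_1\le2$. We read $0/0$ as $0$.

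For $i\in I$, the arguments of $f'$ in the two weights differ by $\xi_i=\ip{v_i}{e_\tau}-b_{\tau,i}$. The function $-f'$ is nonincreasing and $f''\le-f'$. Hence $\Delta_i\xi_i\le0$ and $|\Delta_i|\le(p_{\tau,i}+p'_{\tau,i})|\xi_i|$. By the Cauchy--Schwarz inequality, $-\sum_{i\in I}\Delta_i\xi_i\ge d_\tau^2/P_\tau$. Thus
\[
\sum_i\Delta_i\ip{v_i}{e_\tau}\le-d_\tau^2/P_\tau+\beta d_\tau+LEd'_\tau .
\]
As $\eta\le1/(8L^2)$, we also have $2\eta^2L^2\|\Delta\|_1^2\le\eta d_\tau^2/P_\tau+4L^2(\eta d'_\tau)^2$. Sum \eqref{eq:energy} over time and use Lemma \ref{lem:max}. It follows that both $E^2$ and $\eta\sum_\tau d_\tau^2/P_\tau$ are at most
\[
2\beta V+2LAE+4L^2A^2+192\,\theta M^2(E+\zeta V)^2 .
\]
By the Cauchy--Schwarz inequality again, $\eta\sum_\tau d_\tau^2/P_\tau\ge(V-A)^2/(8g^2)$. Put $Y=E+V/g$. Using $g\ge1$ and $\zeta g\le1$, we conclude that
\[
Y^2\le C\big((\beta g+A)Y+A^2+Y^2/M\big).
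\]
For large $M$ this implies the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:train}}
Let $K_t$ be the budget of the first $t$ steps of GD. Define $\Gc$ as the event that
\begin{equation}\label{eq:good}
K_T\le\theta,\qquad\eta\sum_{t=0}^T\hf(w_t)\le3g^2,\qquad\hf(w_T)\le\frac{2g^2}{\eta T},\qquad\max_{t\le T}\|w_t-w_0\|\le3g .
\end{equation}
The conclusions of the theorem hold on $\Gc$. To bound $\Pr(\Rc_g\setminus\Gc)$, condition on the sample.

\medskip\noindent\textbf{Removing a neuron.}
For $j\in[m]$, run GD on the network whose $j$th term is replaced by the constant $a_j\sigma(0)/\sqrt m$. Call the resulting sample weights $p^{(j)}_\tau$. They are independent of $z_j$. Let $w^{(j)}$ be the $m$-neuron trajectory driven by these weights. Its neurons other than $j$ are exactly those of the reduced run. Hence $p^{(j)}$ has the form required of $p'$ in Lemma \ref{lem:compare}, with $I=[n]$ and
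\begin{equation}\label{eq:b}
b_{\tau,i}=-y_ia_j\big(\sigma(\ip{w^{(j)}_{\tau,j}}{x_i})-\sigma(0)\big)/\sqrt m .
\end{equation}

\medskip\noindent\textbf{Three events.}
Let $B=\theta s\sqrt m/(4M)$, and let $t_j$ be the largest $t\le T$ with
\[
\eta\sum_{\tau<t}\big(N(p^{(j)}_\tau)+\|p^{(j)}_\tau\|_1/m\big)\le B .
\]
This time is also independent of $z_j$. Condition on the other neurons. By Minkowski's inequality and Lemma \ref{lem:key}, the sum $\eta\sum_{\tau<t_j}H_{p^{(j)}_\tau}(z_j)$ has $L^k$ norm at most $\sqrt MB$. It therefore exceeds $MB$ with probability at most $M^{-k/2}\le m^{-3}$. So with probability at least $1-m^{-2}$,
\begin{equation}\label{eq:cav}
\eta\sum_{\tau<t_j}\kappa_j(p^{(j)}_\tau)\le\theta/4\qquad\text{for all }j.
\end{equation}
With probability at least $1-m^{-2}$, we also have $|\ip{z_j}{x_i}|\le\sqrt{2\log(2nm^3)}$ for all $i,j$. These two events and that of Lemma \ref{lem:unif} hold together with probability at least $1-1/m$. Assume that they and $\Rc_g$ hold.

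\medskip\noindent\textbf{Induction.}
We show that for every $t\le T$,
\begin{equation}\label{eq:ind}
K_t\le\theta,\qquad V^{(j)}_t:=\eta\sum_{\tau<t}\|p_\tau-p^{(j)}_\tau\|_1\le g\quad\text{for all }j.
\end{equation}
This is clear for $t=0$. Assume it for $t-1$. One step adds at most $C/(s\sqrt m)\le\theta$ to the budget, and at most $2\eta\le g$ to $V^{(j)}$. Thus $K_t\le2\theta$ and $V^{(j)}_t\le2g$.

Since $\kappa_l$ is a seminorm for every $l$, the first $t$ steps of $w^{(j)}$ have budget at most $2\theta+Cg/(s\sqrt m)\le3\theta$, by \eqref{eq:small}. In particular $w^{(j)}$ stays in $\mathcal W$, and \eqref{eq:b} gives
\[
|b_{\tau,i}|\le L\big(1+\sqrt{2\log(2nm^3)}\big)/\sqrt m\le\zeta .
\]
Lemma \ref{lem:regret} gives $\eta\sum_{\tau<t}\|p_\tau\|_1\le3g^2$, and hence $\eta\sum_{\tau<t}\|p^{(j)}_\tau\|_1\le5g^2$. Lemma \ref{lem:compare} now applies with $A=0$ and $\beta=\zeta$. It yields $V^{(j)}_t\le C\zeta g^2\le g$, which is the second part of \eqref{eq:ind}.

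For the first part, note that each neuron of $w_\tau$, $\tau\le t$, is within $2\theta s$ of its initial value. By Lemma \ref{lem:key}, and by \eqref{eq:U2} for the path $(0,p_\tau)$,
\[
\hN(p_\tau)\le\|\nabla\hf(w_\tau)\|+2\theta\Big(\frac1m\sum_lH_{p_\tau}(z_l)^2\Big)^{1/2}\le\|\nabla\hf(w_\tau)\|+2\theta M\big(\hN(p_\tau)+\zeta\|p_\tau\|_1\big).
\]
Hence $\hN(p_\tau)\le2\|\nabla\hf(w_\tau)\|+\zeta\|p_\tau\|_1$. Combine this with \eqref{eq:U1}, Lemma \ref{lem:regret}, and the fact that $N$ is a seminorm with $N(p)\le L\|p\|_1$:
\[
\eta\sum_{\tau<t}\big(N(p^{(j)}_\tau)+\|p^{(j)}_\tau\|_1/m\big)\le C\big(g\sqrt\Lambda+\zeta g^2+V^{(j)}_t\big)\le CM^{-5}s\sqrt m\le B .
\]
So $t\le t_j$, and \eqref{eq:cav} gives
\[
\eta\sum_{\tau<t}\kappa_j(p_\tau)\le\frac\theta4+\frac{CV^{(j)}_t}{s\sqrt m}\le\frac\theta4+CM^{-5}\le\theta .
\]
This proves \eqref{eq:ind}. Lemma \ref{lem:regret} with $t=T$, together with the monotonicity in \eqref{eq:descent}, gives the rest of \eqref{eq:good}.\qed

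\section{Generalization Analysis}
\subsection{Proof of Theorem \ref{thm:test}}
Draw $n+1$ independent points and put $\ell_i(w)=f(y_i\Phi(w,x_i))$. Each $\ell_i$ is $L$-Lipschitz. Let $w^{\neg i}$ be the final iterate of GD, started at $w_0$, on the $n$ points other than $i$. Let $\mathcal A$ be the set of indices $i$ for which this run satisfies \eqref{eq:good}. By exchangeability,
\begin{equation}\label{eq:exch}
\E[F(w_T)\mathbf 1_\Gc]=\frac1{n+1}\,\E\sum_{i\in\mathcal A}\ell_i(w^{\neg i}).
\end{equation}
Let $\mathcal U$ be the event of Lemma \ref{lem:unif} for all $n+1$ points.

Suppose first that $\mathcal U$ holds and $|\mathcal A|\ge2$. View the weights of each run as vectors in $\R^{n+1}$, with a zero at the omitted point. Let $A_{il}$ be $\eta$ times the sum over $t<T$ of the weight of point $i$ in the run that omits $l$. For $l\in\mathcal A$, \eqref{eq:good} gives
\[
\sum_{i\ne l}A_{il}\le3g^2,\qquad\sum_{i\ne l}\ell_i(w^{\neg l})\le\frac{2ng^2}{\eta T}.
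\]
For distinct $i,l\in\mathcal A$, apply Lemma \ref{lem:compare} with $I=[n+1]\setminus\{i,l\}$ and $\beta=0$. It gives $\|w^{\neg i}-w^{\neg l}\|\le C(A_{il}+A_{li})$, so
\[
\ell_i(w^{\neg i})\le\ell_i(w^{\neg l})+C(A_{il}+A_{li}).
\]
Sum over all ordered pairs of distinct elements of $\mathcal A$, and divide by $|\mathcal A|-1\ge|\mathcal A|/2$:
\[
\sum_{i\in\mathcal A}\ell_i(w^{\neg i})\le\frac{4ng^2}{\eta T}+Cg^2 .
\]

In the remaining cases we use the bound $\ell_i(w^{\neg i})\le1+3Lg+|\Phi(w_0,x_i)|$, valid for $i\in\mathcal A$. Given the data, $\Phi(w_0,x_i)$ has mean zero because $\sum_ja_j=0$. It is $L$-subgaussian by Gaussian concentration. Hence $\E\max_i|\Phi(w_0,x_i)|\le L\sqrt{2\log(2n+2)}$, and the case $|\mathcal A|\le1$ contributes at most $C(g+\sqrt{\log n})/n$ to \eqref{eq:exch}. By the Cauchy--Schwarz inequality, the complement of $\mathcal U$ contributes at most $Cg\Pr(\mathcal U^c)^{1/2}\le Cg/n$. Adding the three contributions proves the theorem.\qed

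\section{Proofs for Section \ref{sec:ntk}}
\subsection{Proof of Corollary \ref{cor:ntk}}
Since $\Phi(w_0,x_i)$ is centered and $L$-subgaussian, we have $\max_i|\Phi(w_0,x_i)|\le2L\Lambda$ except with probability $2ne^{-2\Lambda^2}\le1/n$. Assume this and \eqref{eq:ntk}. Take $g=3L\Lambda/\gamma$ and $\bar w=w_0+gw^\star$. Every margin of the linearized model at $\bar w$ is at least $L\Lambda\ge\log T$, so $\hf_{\rm lin}(\bar w)\le1/T$. Also $\eta\hf(w_0)\le1+2L\Lambda\le g^2$. Thus $\Rc_g$ holds through case (b), and Theorems \ref{thm:train} and \ref{thm:test} apply.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
\textbf{Part (i).} Let $S=\lceil m^{1-\rho}\rceil$ and $d=\lceil m^{\rho/2}\rceil$, and fix an even integer $r\ge4/\rho$. By Hoeffding's inequality for random sign vectors, there are unit vectors $x_1,\dots,x_S\in\R^d$ with $|\ip{x_i}{x_l}|\le\sqrt{6\log(S)/d}$ for $i\ne l$. For large $m$, this gives $|\ip{x_i}{x_l}|^{r+1}\le1/(2S)$. By diagonal dominance, the matrix $(\ip{x_i}{x_l}^{r+1})_{il}$ has smallest eigenvalue at least $1/2$.

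Let $\widehat K_{il}=\ip{\nabla\Phi(w_0,x_i)}{\nabla\Phi(w_0,x_l)}$. The Hermite expansion gives
\[
\E\widehat K_{il}=\sum_{j\ge0}\mu_j^2\ip{x_i}{x_l}^{j+1},\qquad\mu_j=\frac{s^j}{\sqrt{j!}}\,\E_{\xi\sim\mathcal N(0,1)}\sigma^{(j+1)}(s\xi).
\]
Each term is a positive semidefinite matrix. Since $\tanh^{(r+1)}(0)\ne0$ and $s\to0$, we get $\lambda:=\lambda_{\min}(\E\widehat K)\ge c_r(\log m)^{-2r}$ for some $c_r>0$. The matrix $m\widehat K$ is a sum of $m$ independent positive semidefinite matrices, each of norm at most $S$. The matrix Chernoff bound \cite{tropp} gives
\[
\Pr\big(\lambda_{\min}(\widehat K)\le\lambda/2\big)\le Se^{-m\lambda/(8S)}\le1/m .
\]
Outside this event, for any labels there is a vector $v$ with $\ip{\nabla\Phi(w_0,x_i)}v=y_i$ for all $i$ and $\|v\|^2=y^\top\widehat K^{-1}y\le2S/\lambda\le m$. So \eqref{eq:ntk} holds on all $S$ points with $\gamma=m^{-1/2}$.

It remains to choose the labels. We have $\tanh u=\int\operatorname{sign}(u-b)\,\frac12\tanh'(b)\,db$, so each neuron is a mixture of affine threshold functions. These have VC dimension $d+1$. By the lemmas of Sauer and Massart, their Rademacher complexity on $S$ points is at most $C\sqrt{d\log(S)/S}$. Hence some labels satisfy
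\[
\sup_{v\in\R^d}\Big|\frac1S\sum_iy_i\tanh\ip v{x_i}\Big|\le C\sqrt{d\log(S)/S}.
\]
Let $\mathcal D$ be uniform on these labelled points. For every $w$,
\[
\E\,y\Phi(w,x)\le C\sqrt{md\log(S)/S}\le Cm^{3\rho/4}\sqrt{\log m}.
\]
Jensen's inequality, with $f(u)\ge e^{-u}/2$ for $u\ge0$, gives $F(w)\ge\exp(-m^\rho)$ for large $m$.

\medskip\noindent\textbf{Part (ii).} Let $d=1$ and $D=\lceil\log m\rceil$. Draw $b\sim\mathrm{Bin}(D,1/2)$, and set $x=(2b+1)/(2D+1)$ and $y=(-1)^b$. Form $\bar w$ from $w_0$ by moving a fixed set of $\lceil2\sqrt m\log m\rceil$ neurons with $a_j=1$ to the point $\pi(2D+1)/2$. Each of them then contributes exactly $y/\sqrt m$ to the output.

With probability $1-o(1)$ we have $\max_j|z_j|\le D/2$. By Hoeffding's inequality, with probability $1-o(1)$ both $\Phi(w_0,x)$ and the contribution of the unmoved neurons are at most $\log m$ in absolute value at all $D+1$ inputs. Then every margin of $\bar w$ is at least $\log m$, so $\hf(\bar w)\le1/m\le1/T$. Moreover $\|\bar w-w_0\|\le g:=Cm^{1/4}\log^{3/2}m$ and $\hf(w_0)\le1+\log m$.

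Now apply Theorem \ref{thm:train} with $\eps=1/4$, with $w_0$ itself as comparator, and with $(T(1+\log m))^{1/2}$ in place of $g$. Assumption \ref{ass:init} and \eqref{eq:width} hold for large $m$. So with probability $1-o(1)$, $|w_{T,j}|\le D/2+1\le D$ for all $j$. For $|v|\le D$, the binomial theorem gives
\[
|\E\,y\sin(vx)|\le\big|\E(-1)^be^{2\mathrm ivb/(2D+1)}\big|=\Big|\sin\frac v{2D+1}\Big|^D\le2^{-D}.
\]
Hence $|\E\,y\Phi(w_T,x)|\le\sqrt m\,2^{-D}=o(1)$, where the expectation is over the test point. Jensen's inequality gives $F(w_T)\ge\log2-o(1)$.\qed

\subsection{Proof of Proposition \ref{prop:xor}}
Let $v_j=\frac{a_j}{s\sqrt m}(z_{j,1},-z_{j,2},0,\dots,0)$. By Chebyshev's inequality, $\|v\|\le2$ with probability at least $1-1/m$. For a point $(x,y)$ in the support, with first coordinates $x^1,x^2$,
\[
y\ip{\nabla\Phi(w_0,x)}v=\frac ym\sum_j\sigma'(\ip{z_j}x)\,\frac{z_{j,1}x^1-z_{j,2}x^2}s .
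\]
By Gaussian integration by parts, the mean is $\frac s{d-1}\E_{\xi\sim\mathcal N(0,1)}\sigma''(s\xi)\ge s/(Cd)$. The summands are independent. Each is at most $|\xi_j|/\sqrt{d-1}$ in absolute value for a standard Gaussian $\xi_j$. So with probability at least $1-1/m$, the deviation from the mean is at most $C\sqrt{\log(nm)/(md)}$ at all $n$ sample points. Under the condition on $m$, this is at most half the mean. Take $w^\star=v/\|v\|$.\qed

\section{Gradient and Hessian Estimates}\label{app:static}
\subsection{Proof of Lemma \ref{lem:key}}
Put $B_l=L^l(l!)^\alpha$. Since $l+1\le2^l$ and $l!\ge(l/e)^l$,
\begin{equation}\label{eq:coef}
B_{l+1}/l!\le L\,(2eL\,l^{\alpha-1})^l\qquad(l\ge1).
\end{equation}

\noindent\textbf{Part 1.} By \eqref{eq:coef}, $\|J_i(z)\|\le L+L\sum_{l\ge1}(4eLs\,l^{\alpha-1})^l$. This is at most $C$ when $\alpha<1$, because $s\le1$. It is also at most $C$ when $\alpha=1$, because then $s\le1/(8eL)$ for large $m$. Thus $H_p(z)\le C\|p\|_1$. The same estimate shows that $G_p$ equals its Taylor series on any ball of radius $s$. The $l$th component of $\sum_ip_iJ_i(z)$ is $(2s)^l\nabla^lG_p(z)/l!$, and it has norm at most $H_p(z)/2$. So for $\|u\|\le s$,
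\[
\|G_p(z+u)\|\le\sum_{l\ge0}2^{-l}\frac{H_p(z)}2=H_p(z),\qquad s\|\nabla G_p(z+u)\|\le\sum_{l\ge1}l\,2^{-l}\frac{H_p(z)}2=H_p(z).
\]

\noindent\textbf{Part 2.} Assume $\|p\|_1=1$. Let $b=\nu/(8+2\log k)$ and $D=\lfloor b\log m\rfloor$, so that $D\ge\frac b2\log m\ge1$ for large $m$. Put $\omega=6eLs\sqrt k\,D^{\alpha-1/2}$. By Assumption \ref{ass:init}, $\omega\le6eLc_0\sqrt{2k/b}$. Choose $c_0$ so that this is at most $e^{-4/b}$. Then $\omega\le1/2$ and $\omega^D\le m^{-2}$.

Define $\tilde J_i,\tilde G_p,\tilde H_p$ by replacing $\sigma'$ with its Taylor polynomial of degree $D-1$ at zero. Taylor's remainder bound, the estimate $\|\ip Z{x_i}\|_{L^{kD}}\le s\sqrt{kD}$ and \eqref{eq:coef} give
\begin{align*}
\|J_i(Z)-\tilde J_i(Z)\|_{L^k}&\le B_{D+1}\sum_{l<D}\frac{(2s)^l(s\sqrt{kD})^{D-l}}{l!\,(D-l)!}+\sum_{l\ge D}\frac{(2s)^lB_{l+1}}{l!}\\
&\le\frac{B_{D+1}}{D!}\big(3s\sqrt{kD}\big)^D+L\sum_{l\ge D}\omega^l\le3L\omega^D\le\frac{3L}{m^2}.
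\end{align*}

Let $Q(\xi)=\tilde G_p(s\xi)$ with $\xi\sim\mathcal N(0,I_d)$. The $l$th component of $\sum_ip_i\tilde J_i(s\xi)$ is $2^l\nabla^lQ(\xi)/l!$. Since $Q$ has degree less than $D$, its Hermite expansion gives $\E\|\nabla^lQ\|_F^2\le D^l\,\E\|Q\|^2$. Hence $\|\tilde H_p(Z)\|_{L^2}\le2e^{2\sqrt D}\|Q\|_{L^2}$.

Gaussian hypercontractivity \cite[Chapter 5]{janson} states that $\|P\|_{L^k}\le(k-1)^{D/2}\|P\|_{L^2}$ for every polynomial $P$ of degree at most $D$ in Gaussian variables. It extends to vector-valued polynomials by Minkowski's inequality in $L^{k/2}$. Therefore
\[
\|\tilde H_p(Z)\|_{L^k}\le2(e^2\sqrt k)^D\|Q\|_{L^2}\le2m^{\nu/4}\big(N(p)+3L/m^2\big).
\]
Adding the approximation error $6L/m^2$ proves the claim for large $m$.\qed

\subsection{Proof of Lemma \ref{lem:unif}}
Let $P$ be the law of $Z$, and let $P_m$ be the empirical law of $z_1,\dots,z_m$. Put $\zeta_0=\log m\sqrt{\log(nm)/m}$, so that $C\zeta_0\le\zeta$ for large $m$.

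\medskip\noindent\textbf{Step 1: comparing $P$ and $P_m$.} For each data point $i$, let $\phi_i$ be a fixed measurable map from $\R^d$ to the unit ball of a separable Hilbert space. Put $h_q(z)=\max_\tau\|\sum_iq_{\tau,i}\phi_i(z)\|$. We claim that with probability at least $1-\frac12(nm)^{-2}$,
\begin{equation}\label{eq:iso}
\|h_q\|_{L^2(\mu)}\le C\|h_q\|_{L^2(\mu')}+C\zeta_0V(q)
\end{equation}
for all paths with at most $m$ steps and for both orderings $(\mu,\mu')$ of $P$ and $P_m$.

By padding and scaling, assume that $q$ has $m$ steps and $V(q)=1$. Then $h_q\le1$. Also $q$ is a convex combination of at most $2(n+1)m$ elementary paths, in each of which one coordinate jumps once from $0$ to $\pm1$. For each power of two $a\in[m^{-1/2},1]$, let $\hat q$ be the average of $R_a=\lceil9a^{-2}\log m\rceil$ independent draws from this combination.

By McDiarmid's inequality, an average of $R$ i.i.d.\ vectors in the unit ball is farther than $(1+x)/\sqrt R$ from its mean with probability at most $e^{-x^2/2}$. Take $x=2\sqrt{\log m}$ and a union bound over the $m$ times. For every $z$,
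\begin{equation}\label{eq:maurey}
\Pr_{\hat q}\big(|h_{\hat q}(z)-h_q(z)|>a\big)\le1/m .
\end{equation}
The possible values of $\hat q$ lie in a set of size at most $(2(n+1)m)^{R_a}$ that does not depend on $q$. Apply the multiplicative Chernoff bounds and a union bound over these values and over $a$. With the required probability, all of them satisfy, in both orderings,
\[
\mu(h_{\hat q}\ge2a)\le2\mu'(h_{\hat q}\ge2a)+CR_a\log(nm)/m .
\]
Average over $\hat q$ and use \eqref{eq:maurey}:
\[
\mu(h_q\ge3a)\le2\mu'(h_q\ge a)+\frac{C\log m\,\log(nm)}{a^2m}.
\]
Multiply by $a^2$ and sum over the $O(\log m)$ values of $a$. For $h\in[0,1]$ we have $h^2\le36/m+36\sum_aa^2\mathbf 1\{h\ge3a\}$ and $\sum_aa^2\mathbf 1\{h\ge a\}\le\frac43h^2$. This proves \eqref{eq:iso}.

\medskip\noindent\textbf{Step 2: the two bounds.} Apply \eqref{eq:iso} with $\phi_i(z)=y_i\sigma'(\ip z{x_i})x_i/L$ to paths with one step. This gives
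\begin{equation}\label{eq:U1sharp}
N(p)\le C\hN(p)+C\zeta_0\|p\|_1,
\end{equation}
which implies \eqref{eq:U1}.

For \eqref{eq:U2}, let $q$ be a path of any length with $V(q)=1$. Starting from time $0$, select each time at which $q_\tau$ is more than $1/m$ away in $\ell_1$ from the last selected value. The selected times form a path $q'$ with at most $m$ steps and $V(q')\le1$. Every $q_\tau$ is within $1/m$ of a point of $q'$, so
\[
\max_\tau H_{q_\tau}(z)\le\max_\tau H_{q'_\tau}(z)+C/m .
\]
By Lemma \ref{lem:key}, by \eqref{eq:U1sharp} and by $m^{1/k}\le M^{1/6}$,
\[
\Big\|\max_\tau H_{q'_\tau}(Z)\Big\|_{L^2}\le m^{1/k}\max_\tau\|H_{q'_\tau}(Z)\|_{L^k}\le CM^{2/3}\Big(\max_\tau\hN(q_\tau)+\zeta_0\Big).
\]
Finally, apply \eqref{eq:iso} to $q'$ with $\phi_i=J_i/C$ and $\mu=P_m$. The left side of \eqref{eq:U2} is then at most $CM^{2/3}(\max_\tau\hN(q_\tau)+\zeta_0)$, which proves \eqref{eq:U2} for large $m$. The two uses of \eqref{eq:iso} fail with total probability at most $(nm)^{-2}$.\qed

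\end{document}
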